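# Randomized constant-free error estimators for nonlinear monotone problems, and what they must cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a randomized a posteriori error estimator for maximal monotone inclusions in $\mathbb R^N$, which include monotone equations, variational inequalities and convex–concave saddle point problems. The estimator encloses the norm of the error at a prescribed probability and contains no monotonicity, stability or error bound constant. If the solution is unique, the effectivity can be made arbitrarily close to one. For Lipschitz operators and an error of Euclidean norm $\epsilon$, the cost is governed by the conditioning of the problem down to a distance of about $\epsilon/\sqrt N$ from the solution. We prove that, up to a logarithmic factor, no reliable estimator based on operator evaluations can avoid this scale. Under a Hölder error bound with exponent $p>1$ and fixed constants, halving the error takes $O(\epsilon^{1-p})$ evaluations. Certifying it takes $(\sqrt N/\epsilon)^{p-1}$ evaluations in the worst case, up to logarithmic factors and as long as this number is at most $N$. For $p=1$, condition number $\kappa\ge4$ and $N\gtrsim\kappa^4$, the worst-case cost is of order $\kappa\log N$, already for linear equations.

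## 1. Introduction

Contact problems, nonlinear diffusion and constrained optimization lead, after discretization, to large monotone equations and inclusions. Their solutions are approximated by reduced models, learned surrogates or truncated iterations. Before such an approximation is used, one would like to know its distance to the exact discrete solution. This paper asks whether that distance can be certified when nothing quantitative is known about the stability of the problem, and at what cost.

The usual estimators divide a residual by a monotonicity constant, or insert it into an error bound of Hoffman or Hölder type [12, 19]. For linear equations the constant is a singular value and can be computed, though often at great expense. For nonlinear problems it is an infimum over a set of states that must contain the unknown solution. For degenerate problems even the exponent of the error bound may be unknown.

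We propose an estimator whose validity rests on monotonicity alone. For every maximal monotone inclusion in $\mathbb R^N$ its output encloses the error at a prescribed probability, and certifies that a solution exists (Theorem 2.1). If the solution is unique and differs from the approximation, the enclosure can be made as tight as desired (Theorem 3.2). For Lipschitz operators we give an algorithm that needs no information on the conditioning, and we bound its number of operator evaluations (Theorem 3.3).

The construction is geometric. Each evaluation of a monotone operator yields a half-space that contains the solution. An intersection of $N$ or fewer such half-spaces is unbounded, so a deterministic enclosure of this kind is expensive. However, nonnegative combinations of logarithmically many half-spaces can be steered so that their normals nearly equal $Z$ and $-Z$, for a Gaussian vector $Z$. The error then lies approximately in a slab with a random normal, and a few such slabs determine its norm.

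To certify an error of Euclidean norm $\epsilon$, our algorithm works at a distance of about $\epsilon/\sqrt N$ from the solution. The second half of the paper shows that this is inherent in the problem. The following statements concern arbitrary adaptive randomized estimators that access the operator through evaluations.

- Suppose an estimator is reliable for all strongly monotone Lipschitz problems. On any such problem on which it is efficient, it must, with constant probability, evaluate the operator within distance $\epsilon/\sqrt N$ of the solution, up to the condition number and a logarithmic factor (Theorem 4.1).
- Ill-conditioning confined to a ball of radius $O(\epsilon\sqrt{\log N/N})$ already has to be paid for, up to a cap of order $N$ evaluations (Theorem 4.2). Below this cap, our cost bounds under Hölder error bounds are optimal up to logarithmic factors (Corollary 4.3).
- Under a linear error bound, and in dimensions that are polynomially large in the condition number, our cost bound has the optimal order. This holds even if reliability is required for linear equations only (Theorem 4.4).

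Our starting point is the estimator of Smetana, Zahm and Patera [21] for parametrized linear equations, which builds on [4, 14]; see also [9]. They test the error against Gaussian vectors and evaluate these tests through adjoint problems with random right-hand sides. The error–residual identity behind this step requires linearity, and they raise the question of more complex problems. They also observe that their rigorous condition asks for relative dual residuals of order $N^{-1/2}$, which may be too demanding in practice. We retain their Gaussian test vectors and their way of absorbing the dual residual, and we replace the adjoint problem.

Recent estimators for monotone problems [1, 6] rest on quantitative monotonicity of the operator at hand. Duality gaps [8] control the energy, and accuracy certificates [11, 18] control an objective or gap function on a known bounded set. Turning these into a distance requires a growth constant. Small residuals can be reached at optimal rates [15, 16, 17], and we use those methods as subroutines. Hierarchical estimators [13] avoid stability constants but need a saturation assumption.

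Several of our tools have earlier sources. The aggregation of half-spaces is that of [18], and our steering procedure is a form of classical iterative refinement. Hiding a distant point in a random direction, at the scale $\sqrt{N/\log N}$, is known from diameter estimation for convex bodies [3]. Lemma A.3 is inspired by the conditioning argument of [2]. The proof of Theorem 4.4 uses the reduction to block Krylov data and the Wishart comparison developed in [5, 7] for trace estimation and for solving linear systems.

Section 2 derives the estimator. Section 3 explains how to compute it and bounds the cost. Section 4 contains the lower bounds, and Section 5 concludes. The proofs are collected in Appendix A. The paper is theoretical and assumes exact arithmetic.

## 2. Randomized error estimator for monotone problems

### 2.1. Monotone problems and error measurement

Consider the parameter-dependent inclusion

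$$0\in F(u;\mu),\qquad \mu\in\mathcal P. \tag{2.1}$$

We omit $\mu$ whenever it is fixed. The set-valued operator $F$ on $\mathbb R^N$ is assumed to be *maximal monotone*. This means that $(g-g')^T(y-y')\ge0$ whenever $g\in F(y)$ and $g'\in F(y')$, and that no pair can be added to the graph without violating this inequality. Table 1 lists standard examples; see [20, Chapter 12].

| Problem | Choice of $F$ |
|---|---|
| $B(u)=0$, with $B$ continuous and monotone on $\mathbb R^N$ | $B$ |
| Variational inequality for $B$ on a nonempty closed convex set | $B$ plus the normal cone |
| Minimization of a closed proper convex function $f$ | $\partial f$ |
| Saddle point of a smooth convex–concave function $\ell(x,x')$ | $(\nabla_x\ell,-\nabla_{x'}\ell)$ |
| Fixed point of a nonexpansive map $T$ | $I-T$ |

*Table 1. Problems of the form (2.1).*

We write $|\cdot|$ for the Euclidean norm. The error is measured in the norm $\|v\|_\Sigma^2=v^T\Sigma v$, where the symmetric positive definite matrix $\Sigma$ is chosen by the user. Given an approximation $\widetilde u$, we wish to estimate

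$$\mathcal E=\sup\{\|u-\widetilde u\|_\Sigma:\ 0\in F(u)\},$$

with the convention $\mathcal E=\infty$ if there is no solution. For a uniquely solvable problem this is the usual error.

### 2.2. Estimating linear forms using cuts

Let $g_j\in F(y_j)$ for finitely many $j$, and let $\gamma_j\ge0$. We call the pair

$$g=\sum_j\gamma_jg_j,\qquad c=\sum_j\gamma_j\,g_j^T(y_j-\widetilde u) \tag{2.2}$$

a *cut*. Monotonicity gives $g_j^T(y_j-u)\ge0$ for every solution $u$, and hence

$$g^T(u-\widetilde u)\le c. \tag{2.3}$$

A cut is thus a computable one-sided bound for one linear form of the error.

### 2.3. Randomized a posteriori error estimator

Fix a tolerance $0<\theta\le1/25$. Let $Z_1,\dots,Z_K\sim\mathcal N(0,\Sigma)$ be independent of each other and of $F$ and $\widetilde u$. The *random dual problems* consist in finding cuts $(g_i^+,c_i^+)$ and $(g_i^-,c_i^-)$ such that

$$\|g_i^+-Z_i\|_{\Sigma^{-1}}\le\theta,\qquad \|g_i^-+Z_i\|_{\Sigma^{-1}}\le\theta,\qquad 1\le i\le K. \tag{2.4}$$

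This condition can be checked directly. It places $Z_i^T(u-\widetilde u)$ approximately in the interval $[-c_i^-,c_i^+]$. We collect the midpoints and half-widths of these intervals in

$$M=\Big(\frac1K\sum_{i=1}^K\Big(\frac{c_i^+-c_i^-}2\Big)^2\Big)^{1/2},\qquad H=\Big(\frac1K\sum_{i=1}^K\Big(\frac{c_i^++c_i^-}2\Big)^2\Big)^{1/2},$$

and define

$$\Delta^-=\frac{M-H}{1+2\theta},\qquad \Delta^+=\frac{M+H}{1-2\theta}. \tag{2.5}$$

The following result is proved in Appendix A.1.

**Theorem 2.1.** *Let $\mathcal S\subset\mathcal P$ be finite, let $F(\cdot;\mu)$ be maximal monotone for $\mu\in\mathcal S$, let $0<\delta<1$, and assume*

$$K\ge2\theta^{-2}\log(2\,\#\mathcal S/\delta).$$

*There is an event $\mathcal G$ of probability at least $1-\delta$ on which*

$$\Delta^-(\mu)\le\mathcal E(\mu)\le\Delta^+(\mu)$$

*for all $\mu\in\mathcal S$ and all families of cuts that satisfy (2.4). In particular, on $\mathcal G$ the existence of such cuts implies that (2.1) has a solution.*

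The cuts may depend on the $Z_i$ in any way. One may therefore compute them by any heuristic, and try again as often as needed with the same random vectors.

**Remark 2.2 (Linear equations).** Let $Au=f$ with $A$ invertible, and let $r=f-A\widetilde u$. For every $Y$, the pair $(A^TY,Y^Tr)$ satisfies (2.3) with equality. Take $Y=\pm\widetilde Y_i$, where $A^T\widetilde Y_i\approx Z_i$. Then $H=0$, $M$ is the estimator of [21], and (2.4) is the dual residual condition of [21, Corollary 3.2]. The term $H$ accounts for having only inequalities.

## 3. A computable randomized a posteriori error estimator

### 3.1. Solution of the random dual problems

Set

$$\zeta=\max\big\{\sqrt{\operatorname{tr}\Sigma},|Z_1|,\dots,|Z_K|\big\},\qquad J=\Big\lceil\log_2\frac{\zeta}{\theta\sqrt{\lambda_{\min}(\Sigma)}}\Big\rceil .$$

Condition (2.4) asks for a very accurate normal. Algorithm 1 obtains it from $J$ crude solves of the original problem with small additional loads.

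> **Algorithm 1. Construction of a cut with prescribed normal**
>
> **Data:** target $z\in\{\pm Z_1,\dots,\pm Z_K\}$, load size $\sigma>0$.
>
> Set $d_0=z/|z|$. For $j=0,\dots,J-1$:
>
> 1. Find $y_j$ and $g_j\in F(y_j)$ with $|g_j-\sigma d_j|\le\sigma/2$.
> 2. Set $\gamma_j=2^{-j}|z|/\sigma$ and $d_{j+1}=2(d_j-g_j/\sigma)$.
>
> **Result:** the cut (2.2).

**Proposition 3.1.** *The cuts produced by Algorithm 1 satisfy (2.4). Suppose in addition that $\mathcal G$ occurs, that the solution $u$ is unique, and that all points used satisfy $|y_j-u|\le\theta\mathcal E/(3\zeta)$. Then*

$$\Delta^+\le(1+20\theta)\,\Delta^-. \tag{3.1}$$

Relation (3.1) can be observed, so it serves as a stopping criterion. Uniqueness alone guarantees that it can be met. The proofs of both statements are in Appendix A.2.

**Theorem 3.2.** *Let $F$ be maximal monotone with a unique solution $u\ne\widetilde u$, and suppose that $\mathcal G$ occurs. There is $\sigma_0>0$ such that, for every $\sigma\le\sigma_0$, step 1 of Algorithm 1 can always be carried out, and every way of carrying it out leads to (3.1).*

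### 3.2. An algorithm for Lipschitz operators

Now let $F:\mathbb R^N\to\mathbb R^N$ be monotone and $L$-Lipschitz. By the last row of Table 1, this also covers inclusions that are written as nonexpansive fixed point problems. Throughout, we put

$$\alpha=1\ \text{ for general monotone } F,\qquad \alpha=\tfrac12\ \text{ if } F \text{ is the gradient of a convex function.}$$

We use the following known result. There is a routine $\mathrm{Solve}(z,x,\hat\kappa)$ which, for $\hat\kappa\ge1$, makes at most $C_0\hat\kappa^\alpha$ evaluations of $F$ and returns $y$ and $F(y)$ with

$$|F(y)-z|\le\frac{L}{8\hat\kappa}\,|x-u_z|\qquad\text{whenever }F(u_z)=z. \tag{3.2}$$

Here $C_0$ is an absolute constant. Indeed, $k$ steps of the fast extragradient method for $F-z$, started at $x$, leave a residual of at most $2L|x-u_z|/k$ [17, Theorem 4.1]. For gradients, $k$ accelerated gradient steps followed by $k$ steps of the method of [15] leave a residual $O(L|x-u_z|/k^2)$; see also [16, Theorem 2.1].

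> **Algorithm 2. Error estimation without knowledge of the conditioning**
>
> **Data:** $\widetilde u$, $L$, $\theta$, samples $Z_1,\dots,Z_K$.
>
> For $\hat\kappa=1,2,4,\dots$:
>
> 1. Start from $x=\widetilde u$ and repeat $x\leftarrow\mathrm{Solve}(0,x,\hat\kappa)$ a total of $J+4$ times.
> 2. Set $\hat r=\theta\|x-\widetilde u\|_\Sigma/(6\zeta)$ and $\sigma=L\hat r/(2\hat\kappa)$.
> 3. Run Algorithm 1 for all $2K$ targets, with $y_j=\mathrm{Solve}(\sigma d_j,x,\hat\kappa)$. Pass to the next $\hat\kappa$ if $\sigma=0$ or if some $y_j$ misses the required tolerance.
> 4. Stop if (3.1) holds.
>
> **Result:** the interval $[\Delta^-,\Delta^+]$.

By Theorem 2.1, any returned interval is correct on $\mathcal G$, even if the supplied value of $L$ is wrong.

### 3.3. Computational aspects

For a unique solution $u\ne\widetilde u$ and $0<r\le|u-\widetilde u|$, define the *condition number down to the scale $r$* by

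$$\operatorname{cond}(r)=\sup_{|y-u|\ge r}\frac{L\min\{|y-u|,\,|u-\widetilde u|\}}{|F(y)|}.$$

It is at least one, and it is finite by Lemma A.1. It enters the analysis only.

**Theorem 3.3.** *Let $F$ be monotone and $L$-Lipschitz, with a unique solution $u\neq\widetilde u$. On $\mathcal G$, Algorithm 2 returns bounds with*

$$\Delta^-\le\mathcal E\le\Delta^+\le(1+20\theta)\Delta^-$$

*after at most*

$$C\,K\,J\,\operatorname{cond}\Big(\frac{\theta\,\mathcal E}{12\,\zeta}\Big)^{\alpha}$$

*evaluations of $F$, where $C$ is an absolute constant.*

The proof is given in Appendix A.3. To make the bound explicit, consider the Hölder error bound

$$|F(y)|\ge\frac L\kappa\min\{1,|y-u|\}^p\qquad\text{for all }y\in\mathbb R^N, \tag{3.3}$$

with $p\ge1$. Strongly monotone problems satisfy it with $p=1$. Exponents $p>1$ allow for problems that degenerate at the solution.

**Corollary 3.4.** *Assume in addition (3.3), $\Sigma=I$, $\epsilon:=|u-\widetilde u|\le1$ and $N\ge2\log(K/\delta)$. With probability at least $1-2\delta$, Algorithm 2 returns the enclosure of Theorem 3.3 after at most*

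$$C_p\,K\,\Big(\kappa\Big(\frac{\sqrt N}{\theta\epsilon}\Big)^{p-1}\Big)^{\alpha}\log\frac N\theta$$

*evaluations, where $C_p$ depends only on $p$. The algorithm is given neither $p$ nor $\kappa$.*

For comparison, (3.2) and (3.3) show that $O((\kappa\epsilon^{1-p})^\alpha)$ evaluations suffice to halve the error, in any dimension.

**Remark 3.5 (Weaker norms).** By Gaussian concentration, $\zeta\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\lambda_{\max}(\Sigma)\log(K/\delta)}$ with probability at least $1-\delta$. The relevant scale is therefore about $\mathcal E/\sqrt{\operatorname{tr}\Sigma}$. If $\operatorname{tr}\Sigma$ stays bounded under mesh refinement, this scale does not shrink with $N$.

## 4. Lower bounds

In this section an *estimator* is any randomized algorithm that receives $\widetilde u$, evaluates $F$ at adaptively chosen points, and may return a number $\Delta^+$. It is *$\delta$-reliable* on a class of problems if, for each problem in the class, it returns a value $\Delta^+<\mathcal E$ with probability at most $\delta$. All classes below consist of uniquely solvable problems. The letters $c$ and $C$ denote positive absolute constants.

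### 4.1. A reliable estimator computes a much better approximation

The first result holds for each problem individually. It is proved in Appendix A.4.

**Theorem 4.1.** *Consider an estimator that is $\delta$-reliable on the class of all strongly monotone Lipschitz operators. Let $F$ be $\beta$-strongly monotone and $L$-Lipschitz, and let $\epsilon=\|u-\widetilde u\|_\Sigma>0$. Suppose that, with probability $\pi$, the estimator returns $\Delta^+\le2\epsilon$ on $F$ within $q\ge1$ evaluations. Then, with probability at least $\pi-\delta-1/5$, it evaluates $F$ at a point $y$ with*

$$|y-u|\le150\,\frac L\beta\,\sqrt{\log(10q)}\ \frac{\epsilon}{\sqrt{\operatorname{tr}\Sigma}}.$$

**Remark 4.2 (Comparison with hierarchical estimators).** An attractive feature of [21] is that the error is estimated without improving the approximation. Theorem 4.1 shows that this feature depends on structure beyond monotonicity. For a well-conditioned black-box problem and $\Sigma=I$, a reliable and efficient estimator has to find a point that is about $\sqrt N$ times more accurate than $\widetilde u$. Conversely, Proposition 3.1 turns suitably chosen points of this accuracy into a certificate, with no saturation assumption.

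### 4.2. Conditioning at the small scale must be paid for

**Theorem 4.2.** *Let $\alpha\in\{1,\frac12\}$, $\delta\le1/4$, $\epsilon>0$, $\Sigma=I$ and $N,\chi\ge C$. Consider an estimator that is $\delta$-reliable on the uniquely solvable monotone $3$-Lipschitz problems. If $\alpha=\frac12$, reliability is required for gradient maps only, and the estimator may also see the values of the convex function.*

*Then there are a point $\widetilde u$ and a strongly monotone $1$-Lipschitz operator $F$, which is a gradient if $\alpha=\frac12$, with the following properties.*

1. *The error satisfies $\epsilon/2\le|u-\widetilde u|\le\epsilon$.*
2. *We have $|F(y)|\ge|y-u|/\chi$ for all $y$.*
3. *We have $|F(y)|\ge|y-u|/6$ whenever $|y-u|\ge r_0:=C\epsilon\sqrt{\log N/N}$.*
4. *The probability that the estimator returns $\Delta^+\le2\epsilon$ within $c\min\{N,\chi^\alpha\}$ evaluations is less than $1/2$.*

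The proof is given in Appendix A.5. By property 3 and (3.2), $O(\log N)$ evaluations reduce the error of these problems to $r_0$. Certifying the much larger error $\epsilon$ is nevertheless expensive.

**Corollary 4.3.** *Let $p>1$, $\kappa\ge6$, $0<\epsilon\le1$ and $N\ge N_0(p)$. For every estimator as in Theorem 4.2 there is a problem of the corresponding type that satisfies (3.3) with $L=1$ and has $\epsilon/2\le|u-\widetilde u|\le\epsilon$, and on which returning $\Delta^+\le2\epsilon$ with probability $1/2$ takes more than*

$$c_p\min\Big\{N,\ \Big(\kappa\Big(\frac{\sqrt{N/\log N}}{\epsilon}\Big)^{p-1}\Big)^{\alpha}\Big\}$$

*evaluations. Here $c_p>0$ depends only on $p$.*

For fixed $\theta$ and $\delta$, this matches Corollary 3.4 up to a power of $\log N$ whenever the second term attains the minimum.

### 4.3. Linear equations

For $p=1$ the dimension enters Corollary 3.4 only through a logarithm. That logarithm is necessary, even if the problem is known to be linear. The proof is in Appendix A.6.

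**Theorem 4.4.** *Let $\delta\le1/4$, $\kappa\ge4$ and $N\ge C\kappa^{4\alpha}$. Consider systems $Au=b$ with $|b|=1$, $\widetilde u=0$, and $A$ symmetric with $\|A\|\le1$. Here $A$ is positive definite if $\alpha=\frac12$, and invertible if $\alpha=1$. Let an estimator know $b$, access $A$ through matrix–vector products, and be $\delta$-reliable on this class.*

*Suppose that, whenever $\|A^{-1}\|\le\kappa$, it returns some finite $\Delta^+$ within $q\geq1$ products with probability at least $1/2$. Then*

$$q\ge c\,\kappa^\alpha\log N.$$

An indefinite symmetric system is equivalent to the monotone equation $(Ax',\,b-Ax)=0$ in twice the dimension, and one evaluation of that equation takes two products. Hence, for $p=1$, fixed $\theta$ and $\delta$, and $N\ge C\kappa^{4\alpha}$, Corollary 3.4 has the optimal order for both values of $\alpha$.

Krylov methods need $O(\kappa^\alpha\log N)$ products to reach the relative dual residual $N^{-1/2}$ of [21]. In this model, no other criterion can save more than a constant factor in the worst case.

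## 5. Conclusions

Stability constants can be removed from a posteriori error estimation for all uniquely solvable maximal monotone problems in finite dimensions. The resulting bounds are global, need no linearization, and can have an effectivity arbitrarily close to one.

For black-box operators the price is that an error $\epsilon$ has to be certified at the scale $\epsilon/\sqrt N$, up to logarithmic factors. Under a linear error bound this costs a factor $\log N$. For degenerate problems it costs a power of $N$.

We have not treated nonmonotone nonlinear problems, and we do not claim an online cost independent of $N$. Theorem 2.1 permits the loaded problems to be solved by reduced models. How small such models can be is left open.

## Appendix A. Proofs

We use three standard facts [20]:

- A maximal monotone operator has a closed graph, and $F+\lambda I$ is onto for $\lambda>0$ (Minty).
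- A Lipschitz map from a subset of $\mathbb R^N$ to $\mathbb R^N$ extends to $\mathbb R^N$ with the same constant (Kirszbraun).
- A closed proper convex function has an $L$-Lipschitz gradient if and only if its conjugate is $L^{-1}$-strongly convex.

### A.1. Proof of Theorem 2.1

Let $\Phi$ be the matrix with rows $Z_i^T/\sqrt K$. For fixed $v\ne0$, the variable $K|\Phi v|^2/\|v\|_\Sigma^2$ has the $\chi^2(K)$ law. Chernoff's bound for its tail beyond $Kt^2$ is $(t^2e^{1-t^2})^{K/2}\le e^{-K(t-1)^2/2}$. Therefore

$$(1-\theta)\|v\|_\Sigma\le|\Phi v|\le(1+\theta)\|v\|_\Sigma \tag{A.1}$$

fails with probability at most $2e^{-K\theta^2/2}\le\delta/\#\mathcal S$. For each $\mu$ we now choose a vector $v(\mu)$ that does not depend on the $Z_i$. We let $\mathcal G$ be the event that (A.1) holds for all these vectors.

*Case $\mathcal E<\infty$.* The solution set is compact. Choose a solution $u$ farthest from $\widetilde u$, and put $v=u-\widetilde u$. By (2.3) and (2.4), $\pm Z_i^Tv\le c_i^\pm+\theta\mathcal E$. Equivalently,

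$$\Big|Z_i^Tv-\frac{c_i^+-c_i^-}2\Big|\le\frac{c_i^++c_i^-}2+\theta\mathcal E .$$

The triangle inequality in $\mathbb R^K$ gives $\big||\Phi v|-M\big|\le H+\theta\mathcal E$. With (A.1) we get $|\mathcal E-M|\le H+2\theta\mathcal E$, which is the claim.

*Case $\mathcal E=\infty$.* We first find $v\neq0$ such that $g^Tv\le0$ for all $y$ and all $g\in F(y)$.

If there are solutions $u_k$ with $|u_k|\to\infty$, then $g^Tu_k\le g^Ty$. Any limit point of $u_k/|u_k|$ will do.

If there is no solution, choose $x_\lambda$ with $-\lambda x_\lambda\in F(x_\lambda)$. Since the graph is closed, $|x_\lambda|\to\infty$ as $\lambda\downarrow0$. Monotonicity gives

$$g^Tx_\lambda\le g^Ty+\lambda x_\lambda^T(y-x_\lambda)\le g^Ty+\lambda|y|^2/4 .$$

Any limit point of $x_\lambda/|x_\lambda|$ will do.

The normal $g$ of every cut then satisfies $g^Tv\le0$. Condition (2.4) would imply $|Z_i^Tv|\le\theta\|v\|_\Sigma$ for all $i$, contradicting (A.1). So on $\mathcal G$ no family of cuts satisfies (2.4). ∎

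### A.2. Proofs of Proposition 3.1 and Theorem 3.2

By induction, $|d_j|\le1$ and $|g_j|\le3\sigma/2$. Since $\gamma_jg_j=|z|(2^{-j}d_j-2^{-j-1}d_{j+1})$, the sum telescopes to $z-g=2^{-J}|z|d_J$. The choice of $J$ gives (2.4).

Let $e=u-\widetilde u$. We have $\sum_j\gamma_j|g_j|\le3\zeta$, and hence

$$|c-z^Te|\le\Big|\sum_j\gamma_jg_j^T(y_j-u)\Big|+|(g-z)^Te|\le2\theta\mathcal E .$$

It follows that $H\le2\theta\mathcal E$ and $\big|M-|\Phi e|\big|\le2\theta\mathcal E$. By (A.1),

$$\Delta^+\le\frac{1+5\theta}{1-2\theta}\,\mathcal E,\qquad \Delta^-\ge\frac{1-5\theta}{1+2\theta}\,\mathcal E .$$

The quotient of these two factors is convex in $\theta$. It equals $1$ at $\theta=0$ and is less than $1.8$ at $\theta=1/25$. It is therefore at most $1+20\theta$, which proves Proposition 3.1.

For Theorem 3.2, define $\omega(s)=\sup\{|y-u|:\ g\in F(y),\ |g|\le s\}$. The next lemma is classical, and we include the proof for completeness.

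**Lemma A.1.** *Let $F$ be maximal monotone with a unique solution $u$. Then $\omega(s)\to0$ as $s\downarrow0$. If $\omega(|z|)<\infty$, there is $u_z$ with $z\in F(u_z)$ and $|u_z-u|\le\omega(|z|)$.*

*Proof.* Suppose that $g_k\in F(y_k)$, $g_k\to0$ and $|y_k-u|\ge r>0$. Put $t_k=r/|y_k-u|$ and $x_k=(1-t_k)u+t_ky_k$. Along a subsequence, $x_k\to x$ with $|x-u|=r$. For any $y$ and $g\in F(y)$, monotonicity gives

$$g^T(y-x_k)=(1-t_k)g^T(y-u)+t_kg^T(y-y_k)\ge t_kg_k^T(y-y_k)\ge-|g_k|\,(|y-u|+r).$$

Hence $g^T(y-x)\ge0$ on the whole graph. Maximality gives $0\in F(x)$, contradicting uniqueness.

For the second claim, choose $x_\lambda$ with $g_\lambda:=z-\lambda(x_\lambda-u)\in F(x_\lambda)$. Monotonicity gives $g_\lambda^T(z-g_\lambda)\ge0$, so $|g_\lambda|\le|z|$ and $|x_\lambda-u|\le\omega(|z|)$. Take a limit point as $\lambda\downarrow0$. ∎

Choose $\sigma_0$ with $\omega(3\sigma_0/2)\le\theta\mathcal E/(3\zeta)$. For $\sigma\le\sigma_0$, step 1 can be carried out even with zero residual. Every admissible $y_j$ satisfies the hypothesis of Proposition 3.1, because $|g_j|\le3\sigma/2$. This proves Theorem 3.2. ∎

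### A.3. Proofs of Theorem 3.3 and Corollary 3.4

Let $e=u-\widetilde u$ and $r_*=\theta\mathcal E/(12\zeta)$. Since $\|v\|_\Sigma\le\zeta|v|$ for all $v$, we have $4r_*\le|e|$. We show that the algorithm stops in any round with $\hat\kappa\ge\operatorname{cond}(r_*)$. In such a round, for $r_*\le s\le|e|$,

$$|F(y)|<Ls/\hat\kappa\quad\Longrightarrow\quad|y-u|<s. \tag{A.2}$$

Let $s_k=\max\{r_*,2^{-k}|e|\}$. Suppose the $k$-th iterate of step 1 is within $s_k$ of $u$. By (3.2), the next iterate has a residual of at most $Ls_k/(8\hat\kappa)<Ls_{k+1}/\hat\kappa$. By (A.2), it is within $s_{k+1}$ of $u$.

Since $|e|\le\mathcal E/\sqrt{\lambda_{\min}(\Sigma)}$, we have $s_{J+4}=r_*$. Thus $|x-u|\le r_*$ and $\|x-u\|_\Sigma\le\theta\mathcal E/12$. It follows that $r_*\le\hat r\le4r_*$.

Now let $|d_j|\le1$. By (A.2), $\omega(\sigma)\le\hat r$. By Lemma A.1, the equation $F(y)=\sigma d_j$ has a solution within $\hat r$ of $u$, and so within $2\hat r$ of $x$. Then (3.2) gives

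$$|F(y_j)-\sigma d_j|\le\frac{L\hat r}{4\hat\kappa}=\frac\sigma2,$$

which is the required tolerance. Moreover $|F(y_j)|\le3\sigma/2<L\hat r/\hat\kappa$. By (A.2), $|y_j-u|<\hat r\le\theta\mathcal E/(3\zeta)$. Proposition 3.1 now gives (3.1).

Each round costs at most $(2KJ+J+4)C_0\hat\kappa^\alpha$ evaluations. Summing over the powers of two up to $2\operatorname{cond}(r_*)$ proves Theorem 3.3.

Under the assumptions of Corollary 3.4, $\operatorname{cond}(r)\le\kappa r^{1-p}$. Moreover $\mathbb P\{\zeta>2\sqrt N\}\le Ke^{-N/2}\le\delta$. Inserting both bounds proves the corollary. ∎

### A.4. Proof of Theorem 4.1

Call a run *successful* if it returns $\Delta^+\le2\epsilon$ within $q$ evaluations.

**Lemma A.2.** *Let $\Omega$ be the union of an increasing sequence of Borel sets $\Omega_k$. Suppose that, for each $k$, some problem on which the estimator is $\delta$-reliable gives the same answers as $F$ on $\Omega_k$ and has error larger than $2\epsilon$. Then the probability that the run on $F$ is successful and evaluates only points of $\Omega$ is at most $\delta$.*

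*Proof.* A successful run on $F$ that stays in $\Omega_k$ is also a run on the $k$-th problem, where its output is wrong. Such runs have probability at most $\delta$. Let $k\to\infty$. ∎

Fix $w$ with $\|w\|_\Sigma>3\epsilon$, and let $u'=u+w$. Put $\lambda=\beta/L^2$. The map $T=I-\lambda F$ has Lipschitz constant $\ell_0=(1-\beta^2/L^2)^{1/2}$. For $\ell_0<\ell<1$, let

$$\Omega_\ell=\{y:\ |T(y)-u'|\le\ell\,|y-u'|\}.$$

The map that equals $T$ on $\Omega_\ell$ and fixes $u'$ is $\ell$-Lipschitz. Let $T'$ be a Kirszbraun extension of it. Then $(I-T')/\lambda$ is strongly monotone and Lipschitz, agrees with $F$ on $\Omega_\ell$, and has the solution $u'$. Its error exceeds $2\epsilon$. Letting $\ell\uparrow1$, we may apply Lemma A.2 to

$$\Omega=\{y:\ \lambda|F(y)|^2<2F(y)^T(y-u')\}.$$

We have $\lambda|F(y)|^2\le\beta|y-u|^2\le F(y)^T(y-u)$. Hence $\Omega$ contains every $y$ with $2F(y)^Tw<\beta|y-u|^2$.

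Now take $w=s\xi$, where $s=51\epsilon/\sqrt{\operatorname{tr}\Sigma}$ and $\xi\sim\mathcal N(0,I)$ is independent of the run on $F$. The variable $X=\|\xi\|_\Sigma^2/\operatorname{tr}\Sigma$ satisfies $\mathbb Ee^{-tX}\le(1+2t)^{-1/2}$ for $t\ge0$. Markov's inequality with $t=1/(2\eta^2)$ gives $\mathbb P\{X\le\eta^2\}\le\sqrt e\,\eta$. With $\eta=1/17$, we get $\|w\|_\Sigma>3\epsilon$ except with probability $1/10$.

Put $\tau=\sqrt{2\log(10q)}$. Except with probability $1/10$, each of the first $q$ evaluation points satisfies

$$F(y)^Tw\le s\tau|F(y)|\le s\tau L|y-u|.$$

Integrate the bound of Lemma A.2 over $w$. With probability at least $\pi-\delta-1/5$, some evaluation point satisfies the last display and lies outside $\Omega$. For that point, $\beta|y-u|^2\le2s\tau L|y-u|$. Since $102\sqrt2<150$, the theorem follows. ∎

### A.5. Proofs of Theorem 4.2 and Corollary 4.3

We need linear systems that remain hard for a number of products proportional to their dimension.

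**Lemma A.3.** *Let $n=4q$, and let $W\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ have independent standard normal entries. Suppose that a randomized algorithm knows $b$ and adaptively forms at most $q$ products with $W$ and at most $q$ with $W^T$. Let $V$ be the span of the vectors to which $W$ is applied. Then, for all $\eta>0$,*

$$\mathbb P\{\operatorname{dist}(W^{-1}b,V)\le\eta\sqrt n\}\le8\sqrt\eta .$$

*Proof.* Let $Y$ be the span of the vectors to which $W^T$ is applied. Let $\mathcal T$ consist of $b$, the algorithm's random choices and all answers. Conditionally on $\mathcal T$, the block of $W$ from $V^\perp$ to $Y^\perp$ is standard Gaussian, and the other blocks are known. This follows by induction from rotation invariance, since each product reveals at most one column or row of the remaining block.

Choose a subspace $U\subset(V+W^TY)^\perp$ of dimension $n/2$, depending only on $\mathcal T$. Using fresh randomness, draw $a$ uniformly from its unit sphere. Let $\nu$ be a unit normal of the hyperplane $W(a^\perp)$, and put $d=\nu^TWa$. Then

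$$W^T\nu=d\,a,\qquad \nu^Tb=d\,a^TW^{-1}b. \tag{A.3}$$

Condition on $\mathcal T$, on $a$ and on the restriction of $W$ to $a^\perp$. Then $\nu$ is fixed, and $Wa$ is a standard Gaussian vector in $Y^\perp$. So $d$ is centered normal with variance at most one. Fix $h>0$. As $t\downarrow0$,

$$\mathbb P\{|\nu^Tb|\le h,\ |d|\le t\}\ \ge\ \mathbb P\{|\nu^Tb|\le h\}\,\frac{2t}{\sqrt{2\pi}}\,(1-o(1)). \tag{A.4}$$

We bound the left side from above. Let $s_1\le s_2$ be the two smallest singular values of $W$. Let $v$ and $v'$ be the right and left singular vectors for $s_1$. The joint density of the singular values is bounded by a polynomial times a Gaussian, so $\mathbb P\{s_2\le x\}=O(x^2)$ for fixed $n$. Outside an event of probability $o(t)$, we therefore have $s_2\ge t^{3/4}$ and $|b|\le t^{-1/8}$.

Let $\varphi$ be the angle between $\nu$ and $v'$. By (A.3),

$$s_2|\sin\varphi|\le|d|,\qquad s_1\cos\varphi=d\,v^Ta.$$

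On the remaining part of the event in (A.4), we thus have $|\sin\varphi|\le t^{1/4}$. For small $t$ it follows that

$$s_1\le2t\,|v^Ta|\qquad\text{and}\qquad|b^Tv'|\le2h .$$

Given $W$ and $\mathcal T$, the variable $|v^Ta|$ is stochastically dominated by $|\vartheta|$, where $\vartheta$ is a coordinate of an independent uniform unit vector in $\mathbb R^{n/2}$. Note that $\mathbb E\vartheta^2=2/n$. The variable $b^Tv'$ is standard normal and independent of $W$. Edelman's bound $\mathbb P\{s_1\le x\}\le x\sqrt n$ [10] then shows that the left side of (A.4) is at most

$$2\sqrt2\,t\cdot\frac{4h}{\sqrt{2\pi}}+o(t).$$

Letting $t\downarrow0$ gives $\mathbb P\{|\nu^Tb|\le h\}\le6h$.

Finally, let $P_U$ be the orthogonal projector onto $U$. By (A.3), $|\nu^Tb|=|d\,\vartheta'|\,|P_UW^{-1}b|$, where $\vartheta'$ has the law of $\vartheta$. We have $|P_UW^{-1}b|\le\operatorname{dist}(W^{-1}b,V)$, and $\mathbb E|d\,\vartheta'|\le\sqrt{2/n}$ by the Cauchy–Schwarz inequality. The probability in the lemma is therefore at most

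$$\mathbb P\{|\nu^Tb|\le\sqrt\eta\}+\mathbb P\{|d\,\vartheta'|\ge(\eta n)^{-1/2}\}\le6\sqrt\eta+\sqrt{2\eta}.\qquad∎$$

**The hard problems.** Call $(W,b)$ *regular* if

$$\|W\|\le C_1\sqrt n,\qquad\|W^{-1}\|\le C_1\sqrt n,\qquad|W^{-1}b|\le C_1\sqrt n .$$

For a large absolute constant $C_1$, this has probability at least $0.95$. Indeed, $\mathbb E\|W\|\le2\sqrt n$, Edelman's bound controls $\|W^{-1}\|$, and $|b|/|W^{-1}b|$ is distributed as the modulus of a standard normal variable. We also require $8/\sqrt{C_1}\le0.05$. Set

$$q=\Big\lfloor\min\Big\{\frac N{16},\frac{\chi^\alpha}{32C_1^3}\Big\}\Big\rfloor,\qquad n=4q,\qquad\beta=(8C_1^3n)^{-1/\alpha}\ge\frac1\chi,$$

$$\rho=4\epsilon\sqrt{\frac{8\log N}N},\qquad R=11C_1^2\rho,\qquad \bar W=\frac W{4C_1\sqrt n},\qquad\bar b=\frac{R\,b}{8C_1^2n}.$$

For $N,\chi\ge C$ we have $q\ge1$ and $R\le\epsilon/2$. Fix any $\widetilde u$ with $|\widetilde u|=3\epsilon/4$.

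Write $y=(x,x',x'')\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{N-2n}$, and let $\psi(y)=\frac14(|y|-R)_+^2$. The function $\psi$ is convex, and its gradient is $\frac12$-Lipschitz. Define

$$F(y)=\beta y+\nabla\psi(y)+\begin{cases}(\bar W^Tx',\ \bar b-\bar Wx,\ 0),&\alpha=1,\\[2pt](\bar W^T(\bar Wx-\bar b),\ 0,\ 0),&\alpha=\frac12.\end{cases}$$

For $\alpha=\frac12$ this is the gradient of $\frac\beta2|y|^2+\psi(y)+\frac12|\bar Wx-\bar b|^2$. One evaluation, including the function value, requires the product $Wx$ and one product with $W^T$.

**Properties 1 to 3.** Let $(W,b)$ be regular. Then $\|\bar W\|\le1/4$, so $F$ is $1$-Lipschitz and $\beta$-strongly monotone. This gives property 2.

The vector $\bar u=\bar W^{-1}\bar b=\frac R{2C_1\sqrt n}W^{-1}b$ has norm at most $R/2$. Let $u$ be the zero of the affine map $F-\nabla\psi$. Its first block is

$$u_x=(\bar W^T\bar W+\beta^{2\alpha}I)^{-1}\bar W^T\bar W\bar u,$$

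and its third block vanishes. For $\alpha=\frac12$ the second block vanishes too, so $|u|\le|\bar u|$. For $\alpha=1$, a singular value $s$ of $\bar W$ contributes the factors $s^2/(s^2+\beta^2)$ and $-s\beta/(s^2+\beta^2)$ to the first two blocks. Their squares sum to at most one, so again $|u|\le|\bar u|$.

Thus $|u|\le R/2$ and $\nabla\psi(u)=0$. So $u$ is the solution of $F(u)=0$, and property 1 holds.

If $|y-u|\ge3R$, then

$$F(y)^T(y-u)\ge\nabla\psi(y)^T(y-u)\ge\tfrac12(|y|-R)(|y|-R/2)\ge\tfrac16|y-u|^2 .$$

This gives property 3.

**The estimator stays away from $u$.** The smallest singular value of $\bar W$ is at least $(4C_1^2n)^{-1}=2C_1\beta^\alpha$. Hence $|u_x-\bar u|\le R/(8C_1^2)$.

Stop the estimator after $q$ evaluations and apply Lemma A.3 with $\eta=1/C_1$. Except with probability $0.05$, we have $\operatorname{dist}(\bar u,V)\ge R/(2C_1^2)$. In that case, for regular $(W,b)$, all evaluation points satisfy

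$$|y-u|\ge\frac{3R}{8C_1^2}>4\rho. \tag{A.5}$$

**A problem with a distant solution.** Fix a regular pair $(W,b)$. We can write $F(y)=S(y-u)+\nabla f(y)$ as follows.

- For $\alpha=\frac12$, take $S=0$ and let $f$ be the potential above.
- For $\alpha=1$, let $S$ be the skew-symmetric part of the linear term, and take $f=\frac\beta2|\cdot-u|^2+\psi$.

In both cases $f$ is strongly convex, $\nabla f$ is $1$-Lipschitz, and $\nabla f(u)=0$. Put

$$D(y)=f(u)-f(y)-\nabla f(y)^T(u-y).$$

Smoothness gives $D(y)\ge\frac12|\nabla f(y)|^2$. Treating the quadratic part and $\psi$ separately, and using $|u|\le R/2$, we also obtain

$$D(y)\ge\tfrac\beta2|y-u|^2+\tfrac R4(|y|-R)_+. \tag{A.6}$$

Let $w=(0,0,w'')$ with $|w|=4\epsilon$, and put $u'=u+w$. Note that $Sw=0$ and $|u'-\widetilde u|\ge3\epsilon$. For $\eta>0$, define a convex function $f_\eta$ through its conjugate:

$$f_\eta^*(g)=\max\big\{f^*(g),\ \ g^Tu'+\tfrac14|g|^2-f(u)+\eta\big\}.$$

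This conjugate is $\frac12$-strongly convex. So $F_\eta(y)=S(y-u')+\nabla f_\eta(y)$ is monotone and $3$-Lipschitz.

Near $g=0$ the second term attains the maximum, because $f^*$ is continuous and $f^*(0)=-f(u)$. Hence $u'$ is the only minimizer of $f_\eta$. Since $F_\eta(y)^T(y-u')\ge f_\eta(y)-f_\eta(u')$, it is also the only zero of $F_\eta$.

For $g=\nabla f(y)$ we have $f^*(g)=g^Tu-f(u)+D(y)$. The first term therefore attains the maximum whenever $D(y)/2\ge g^Tw+\eta$. At such points $y\in\partial f_\eta^*(g)$, which gives $f_\eta(y)=f(y)$ and $F_\eta(y)=F(y)$. Letting $\eta\downarrow0$, we may apply Lemma A.2 to

$$\Omega=\{y:\ 2\nabla f(y)^Tw<D(y)\}.$$

**Conclusion.** Draw $w''$ uniformly from the sphere of radius $4\epsilon$, independently of the run on $F$. Its dimension is $k=N-2n\ge N/2$. The standard cap bound $e^{-k\tau^2/2}$, with $\tau=\rho/(4\epsilon)$, shows that all evaluation points satisfy $x''^Tw''\le\rho|x''|$, except with probability $qN^{-2}\le0.05$. For such points,

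$$2\nabla f(y)^Tw\le2\beta\rho\,|y-u|+\rho\,(|y|-R)_+ .$$

By (A.6) and $R\ge4\rho$, these points lie in $\Omega$ if they satisfy (A.5).

Averaging over $w$, $W$ and $b$, the probability that $(W,b)$ is regular and the run is successful is at most $\delta+0.05+0.05\le0.35$. For some regular pair the success probability is therefore at most $0.35/0.95<1/2$. This proves Theorem 4.2.

For Corollary 4.3, apply the theorem with $\chi=\kappa r_0^{1-p}$. For $N\ge N_0(p)$ we have $r_0\le1$ and $\chi\ge C$. Property 2 gives (3.3) for $|y-u|\le r_0$. Property 3 and $\kappa\ge6$ give it for $|y-u|\ge r_0$. ∎

### A.6. Proof of Theorem 4.4

**Interpolation nodes.** For $\alpha=\frac12$, let the $\lambda_j$ be the $2q+1$ extreme points of the Chebyshev polynomial $T_{2q}$ transplanted to $[\kappa^{-1},1]$. For $\alpha=1$, let them be the $2q+2$ positive and negative square roots of the extreme points of $T_q$ transplanted to $[\kappa^{-2},1]$.

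Let $\ell_j$ be the Lagrange polynomials for these nodes, and put $\Lambda=\sum_j|\ell_j(0)|\ge1$. Interpolating the transplanted Chebyshev polynomial, whose values at the nodes alternate in sign, gives in the two cases

$$\Lambda=T_{2q}\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{2q},\qquad \Lambda=T_q\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^{q}.$$

In the second case we used that each weight for the squared nodes is shared equally between the two square roots. Since $\kappa^\alpha\ge2$, both cases give $\Lambda\le e^{8q/\kappa^\alpha}$.

Let $n=\lfloor(N-1)/(2q+2)\rfloor$, and assume for now that $n\ge q+2$. Let $D_s$ be a diagonal matrix whose last entry is $s$ and whose other entries are the nodes, each repeated at least $n$ times. Put $A_s=U^TD_sU$, with $U$ a Haar orthogonal matrix, and let $b$ be a fixed unit vector.

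**Reduction to moments.** Let $G\in\mathbb R^{N\times(q+1)}$ be standard Gaussian. We claim that the run on $A_s$ can be simulated, without knowing $s$, from the matrices $G^TD_s^kG$ with $0\le k\le2q$.

To see this, reveal $U$ gradually. Suppose it is known on a subspace $X$. The image under $U$ of a unit vector in $X^\perp$ is then uniform on the unit sphere of $(UX)^\perp$. We generate it by projecting and normalizing an unused column of $G$. Likewise, the image under $U^T$ of a unit vector in $(UX)^\perp$ is uniform on the unit sphere of $X^\perp$. We generate it with independent randomness.

One column of $G$ is used for $Ub$, and at most one for each product. All vectors that occur in the range of $U$ are combinations of columns of $D_s^kG$ with $k\le q$. The simulation needs only their coefficients and inner products, which proves the claim.

**Comparison of the moments.** For $k\le2q$, Lagrange interpolation gives

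$$G^TD_s^kG=\sum_j\lambda_j^k\big(W_j+\ell_j(s)\,\xi\xi^T\big).$$

Here $\xi^T$ is the last row of $G$. The $W_j$ are Wishart matrices of size $q+1$ with at least $n$ degrees of freedom, independent of each other and of $\xi$.

Condition on $\xi$ and rotate it onto the first axis. The added term then shifts only the $(1,1)$ entry of $W_j$, by $\ell_j(s)|\xi|^2$. Given the other entries, this entry is a constant plus a $\chi^2$ variable with at least $n-q$ degrees of freedom. The density of that variable is unimodal and bounded by $(n-q)^{-1/2}$. A shift by $t$ therefore changes its law by at most $|t|/\sqrt{n-q}$ in total variation.

Compare both $s=\lambda_0$ and $s\downarrow0$ with the unshifted matrices, and use $\mathbb E|\xi|^2=q+1$. The total variation distance between the runs on $A_{\lambda_0}$ and $A_s$ is at most

$$\frac{(1+\Lambda)(q+1)}{\sqrt{n-q}}+o(1)\qquad\text{as }s\downarrow0. \tag{A.7}$$

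**Conclusion.** We have $\|A_{\lambda_0}^{-1}\|\le\kappa$. So for some finite $B$, the estimator returns $\Delta^+\le B$ on $A_{\lambda_0}$ with probability at least $0.45$.

As $s\downarrow0$, the error $|A_s^{-1}b|\ge|(Ub)_N|/s$ exceeds $B$ with probability tending to one. By reliability, an output $\Delta^+\le B$ on $A_s$ has probability at most $1/4+o(1)$. Hence the first term in (A.7) is at least $1/5$, and

$$n+1\le101\,\Lambda^2(q+1)^2 .$$

This inequality also holds trivially if $n<q+2$. Using $q+1\le\kappa^\alpha e^{q/\kappa^\alpha}$, we obtain

$$N\le(n+1)(2q+2)\le202\,\kappa^{3\alpha}e^{19q/\kappa^\alpha}.$$

For $N\ge C\kappa^{4\alpha}$ this gives $N^{1/4}\le e^{19q/\kappa^\alpha}$. That is, $q\ge\kappa^\alpha\log(N)/76$. ∎
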